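# The Critical Radius for Certifying the Local Lipschitz Constant of Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The local Lipschitz constant of a ReLU network is hard to approximate in the worst case. This leaves open over how large a neighborhood it can be certified for a typical network. We answer this for He-initialized networks of width $n$ and depth between $\log^{12}n$ and $n^{o(1)}$: there is a computational phase transition at relative radius $n^{-1/4}$. At radius $n^{-\alpha}$ with $\alpha>1/4$, we give a sound polynomial-time algorithm that returns the constant up to a factor $1+o(1)$. For $\alpha<1/4$, assuming the bipartite planted clique conjecture, every sound polynomial-time algorithm overestimates it by a superpolynomial factor, although the constant itself is asymptotically unchanged. The same radius limits robustness verification. In the hard phase our algorithm remains asymptotically exact in time roughly $\exp(n^{1-4\alpha})$, and this exponent is optimal under the conjectured running time of sparse PCA.

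## 1 Introduction

This paper concerns the cost of proving that a ReLU network varies slowly near a given input. For a scalar-valued network $f$ and an open ball $\mathcal X$ around a point $x_0$, the quantity to be bounded is the local Lipschitz constant
$$L^p(f,\mathcal X)=\sup_{x\ne y\in\mathcal X}\frac{|f(x)-f(y)|}{\|x-y\|_p}.\tag{1}$$

An upper bound on (1) turns a classification margin into a guarantee against adversarial perturbations, and many efficient methods produce such bounds [3–7]. Jordan and Dimakis [1] measured the quality of several of them with LipMIP, a mixed-integer program that computes (1) exactly for $p\in\{1,\infty\}$. On small random and trained networks the efficient bounds were loose, and they deteriorated rapidly with depth. The same paper proved worst-case inapproximability and left open whether a polynomial-time method could scale to large networks.

Worst-case hardness does not settle that question. It concerns networks built to encode a graph problem, and it does not say how small $\mathcal X$ must be for certification to become easy. We study the standard model of a typical deep network, with Gaussian weights, width $n$ and depth $D$. The ball has radius $n^{-\alpha}$ relative to the scale of the input. The picture is as follows.

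| Radius $n^{-\alpha}$ | True constant | Loss of the best polynomial-time certificate | Time needed for loss $1+o(1)$ |
|---|---|---|---|
| $\alpha>1/4$ | $(1+o(1))\Vert\nabla f(x_0)\Vert_{p^*}$ | $1+o(1)$ | polynomial |
| $0<\alpha<1/4$ | $(1+o(1))\Vert\nabla f(x_0)\Vert_{p^*}$ | at least $\exp(\sqrt D/\log^4n)$ | $\exp(n^{1-4\alpha\pm o(1)})$ |

The upper bounds are unconditional. The lower bounds rest on two conjectures from average-case complexity, stated in Section 3.

The exponent has a simple origin. A perturbation of relative size $\varepsilon$ has squared length $\varepsilon^2n$, so it can switch about $\varepsilon^2n$ neurons per layer that are not already close to switching. Two neurons interact with strength about $n^{-1/2}$, so inspecting pairs rules out a harmful coalition of much fewer than $\sqrt n$ neurons. We show that a larger coalition can be hidden, as a clique is hidden in a random graph. The two scales meet at $\varepsilon=n^{-1/4}$.

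The paper makes four contributions.

- We give an algorithm, SparseLip, that is sound on every network and asymptotically exact on deep random networks below radius $n^{-1/4}$.
- We prove a matching conditional lower bound against all polynomial-time certifiers. The proof hides a chaotic dynamical system in neurons that are inactive at $x_0$.
- We show that the same radius limits the verification of adversarial robustness, whether or not the verifier uses Lipschitz bounds.
- We determine the exponent of the running time throughout the hard phase.

## 2 Random ReLU Networks and Certificates

We consider networks $f:\mathbb R^n\to\mathbb R$ of the form
$$f(x)=c^Th_D(x),\qquad h_l(x)=\sigma(Z_l(x)),\qquad Z_l(x)=W_lh_{l-1}(x),\qquad h_0(x)=x,$$
where $\sigma$ is the ReLU and each $W_l$ is $n\times n$.

**Definition 1.** A **random network** has independent weights, with law $N(0,2/n)$ in each $W_l$ and $N(0,1/n)$ in $c$.

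This is He initialization [11], up to the scale of the output. Throughout, $D=n^{o(1)}$ and $p\in[2,\infty]$ is fixed, with dual exponent $p^*$. The center $x_0$ is fixed before the weights are drawn, and $\|x_0\|_2=\sqrt n$. For a constant $\alpha>0$ put
$$\mathcal X_\alpha=\{x:\|x-x_0\|_p<n^{1/p-\alpha}\}.$$
This set contains the open $\ell_\infty$ ball of radius $n^{-\alpha}$ and lies in the $\ell_2$ ball of radius $n^{1/2-\alpha}$. We write whp for "with probability $1-o(1)$ as $n\to\infty$".

We also study the **rise**, $\sup_{x\in\mathcal X}f(x)-f(x_0)$. A classifier that thresholds $f$ at a level above $f(x_0)$ is robust on $\mathcal X$ exactly when the rise is at most its margin.

**Definition 2.** A **certifier** for the Lipschitz constant, or for the rise, is an algorithm that returns an upper bound on that quantity for every network. It may return $\infty$. If it is randomized, it may err with probability $o(1)$.

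Both quantities are easy to predict on a random network.

**Theorem 1.** *For every $\alpha>0$, a random network satisfies whp*
$$L^p(f,\mathcal X_\alpha)=(1+o(1))\|\nabla f(x_0)\|_{p^*}=n^{1/2-1/p+o(1)}.$$
*Its rise on $\mathcal X_\alpha$ is $(1+o(1))\,n^{1/p-\alpha}\|\nabla f(x_0)\|_{p^*}=n^{1/2-\alpha+o(1)}$.*

Near-linearity of this kind is known [12, 13], and we recover it from the analysis of our algorithm. Reporting $\|\nabla f(x_0)\|_{p^*}$ is not a certifier, because on some networks it is too small. Our question is when the prediction can be proved for the network at hand.

**Expanding around the center:** Put $z_l=Z_l(x_0)$, $\bar h_l=h_l(x_0)$ and $\Lambda_l=\mathrm{diag}(\mathbf 1[z_l>0])$. With $W_{D+1}=c^T$, define the transfer matrices
$$H_{b,a}=W_b\Lambda_{b-1}W_{b-1}\cdots\Lambda_{a+1}W_{a+1}\quad(0\le a<b\le D+1),\qquad H_{a,a}=I.$$
Thus $g=H_{D+1,0}^T$ is the output of backpropagation at $x_0$. For another input $x$, let
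$$\delta_l=Z_l(x)-z_l,\qquad e_l=h_l(x)-\bar h_l-\Lambda_l\delta_l,\qquad F_l=\{i:Z_l(x)_i\,z_{l,i}\le0\}.$$
The residual $e_l$ is supported on the set $F_l$ of switched neurons, and $|e_{l,i}|\le|\delta_{l,i}|$. Every $i\in F_l$ has $|\delta_{l,i}|\ge|z_{l,i}|$. Unrolling $\delta_l=W_l(\Lambda_{l-1}\delta_{l-1}+e_{l-1})$ gives the exact identity
$$\delta_b=H_{b,0}(x-x_0)+\sum_{1\le a<b}H_{b,a}e_a.\tag{2}$$

## 3 Inapproximability Above the Critical Radius

Our main assumption is the bipartite planted clique conjecture, in the form given by Brennan and Bresler [15]. The *advantage* of a test is the difference between its acceptance probabilities under two distributions.

**Conjecture 1.** *Let $N,m$ be polynomially related, $K=o(\sqrt N)$ and $K'=o(\sqrt m)$. Every randomized polynomial-time test has advantage $o(1)$ between a uniform matrix in $\{0,1\}^{N\times m}$ and such a matrix with a uniformly random $K\times K'$ submatrix set to $1$.*

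For finer running times we use a Gaussian problem.

**Definition 3.** The **sparse spike problem** $(N,m,K,\beta)$ is to distinguish a standard Gaussian $N\times m$ matrix $G$ from $G+\beta vu^T$. Here $v$ is uniform among vectors in $\{0,\pm1\}^N$ with $K$ nonzero entries, $u$ is a unit vector, and $G,v,u$ are independent.

**Conjecture 2.** *Fix $\kappa\in(1/2,1)$ and $\zeta<2\kappa-1$. Let $m=N^{1-o(1)}$, $K=N^{\kappa+o(1)}$ and $K\beta^2=o(\sqrt{Nm})$, and let $u$ be uniform. Every test running in time $\exp(N^\zeta)$ has advantage $o(1)$.*

This is the fixed-norm form of the running time predicted for sparse PCA by the low-degree analysis of Ding, Kunisky, Wein and Bandeira [16].

**Theorem 2.** *Let $0<\alpha<1/4$ and $\log^{12}n\le D\le n^{o(1)}$. Under Conjecture 1, the following hold for random networks on $\mathcal X_\alpha$.*

1. *Every polynomial-time Lipschitz certifier returns whp at least $\exp(\sqrt D/\log^4n)\cdot L^p(f,\mathcal X_\alpha)$.*
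2. *For every $\gamma>0$, every polynomial-time certifier for the rise returns whp at least $n^{1/2-\gamma}$.*

*Under Conjecture 2, both statements hold for certifiers running in time $\exp(n^\zeta)$, for any $\zeta<1-4\alpha$.*

The factor in the first statement is at least $n^{\log n}$. Some depth is necessary: for $D=o(\log n)$, certification is easy at every $\alpha>0$ (Appendix C.3).

**Hiding a dynamical system:** Our reduction maps a pure noise matrix to an exactly random network. It maps a spiked matrix to a network in which a few inactive neurons of each layer share a secret direction. These neurons read a signal from the active neurons and write a signal back to them.

A single layer only attenuates the signal, since the spike is below the spectral detection threshold. Depth overcomes this. If $s$ consecutive layers each write a unit vector along a backpropagated direction, the active neurons combine the writes into a vector of length about $\sqrt{s^3/3}$. We choose $s$ so that each window of $s$ layers applies $10\Psi$ to the signal, where
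$$\Psi(\theta)=\psi(\theta)-\psi(-\theta),\qquad\psi(\theta)=\sigma(\theta-1)-2\sigma(\theta-2).\tag{3}$$
The map $10\Psi$ vanishes near $0$, folds $[-6,6]$ over itself three times, and expands larger values. The hidden neurons are therefore silent near $x_0$. Once the radius suffices to switch them on, they produce large swings of $f$ over exponentially short distances. Appendix B gives the proof.

## 4 Computing Local Lipschitz Constants With Restricted Norms

We now show that the radius and running time in Theorem 2 cannot be improved.

**Theorem 3.** *SparseLip is a deterministic certifier for the Lipschitz constant and for the rise. For every $\alpha>0$ and $D=n^{o(1)}$, on a random network it returns whp both quantities on $\mathcal X_\alpha$ up to a factor $1+o(1)$.*

1. *If $\alpha>1/4$, it uses $O(D^2)$ products and spectral norms of matrices of size at most $n\times n$.*
2. *If $\alpha\le1/4$, it can be run in time $\exp(n^{1-4\alpha+\gamma})$ for any fixed $\gamma>0$.*

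For $\alpha<1/2$, whp every first-layer neuron changes sign somewhere in $\mathcal X_\alpha$, since its weight vector has $\ell_1$ norm of order $\sqrt n$. So the algorithm does not try to fix the signs of individual neurons. It proves that few neurons can switch at the same time.

**From restricted norms to stable gradients:** Fix $\tau>0$ and let $U_l=\{i:|z_{l,i}|\le\tau\}$. These neurons are cheap to switch, but we know which ones they are. We write $A[I,I']$ for a submatrix. Unsubscripted norms are Euclidean or spectral.

**Definition 4.** The **restricted norm** $\omega_k$ is the maximum of $\|H_{b,a}[U_b\cup T,\,U_a\cup T']\|$ over $1\le a<b\le D$ and $|T|,|T'|\le k$.

For a Euclidean radius $r$, put
$$M=\max_{1\le b\le D}\|H_{b,0}\|,\qquad k=\lfloor4M^2r^2/\tau^2\rfloor+1,\qquad\nu=\max_{1\le a\le D}\sqrt{|U_a|+k}\;\|H_{D+1,a}^T\|_\infty.$$

**Lemma 1.** *If $\omega_k\le1/(2D)$, then $f(x)-\langle g,x\rangle$ is $2DM\nu$-Lipschitz in $\ell_2$ on the Euclidean ball of radius $r$ around $x_0$.*

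This holds for every network. The general position condition of [1] is not needed.

**Bounding the restricted norm:** Let $\|A\|_{(t)}$ be the largest norm of a submatrix of $A$ with at most $t$ rows and $t$ columns. Let $\|A\|_{(t)}^{\rm off}$ be the same maximum over disjoint row and column sets. Both take time $n^{O(t)}$ to compute. For $t=1$ they are largest absolute entries.

**Lemma 2.** *Let $q=\lceil k/t\rceil$. For $H=H_{b,a}$, put $Q_1=H[U_b,:]^TH[U_b,:]$ and $Q_2=H[:,U_a]H[:,U_a]^T$. Then $\omega_k$ is at most the maximum over $1\le a<b\le D$ of*
$$\|H[U_b,U_a]\|+q\|H\|_{(t)}+\sum_{i=1}^2\Big(\|Q_i\|_{(t)}+q\|Q_i\|^{\rm off}_{(t)}\Big)^{1/2}.\tag{4}$$

**Formulating SparseLip:** Given $\tau$ and $t$, set $r=n^{1/2-\alpha}$ and evaluate (4) for all pairs of layers. If some value exceeds $1/(2D)$, return $\infty$. Otherwise return
$$\|g\|_{p^*}+2DM\nu\,n^{1/2-1/p}\tag{5}$$
for the Lipschitz constant, and $n^{1/p-\alpha}$ times (5) for the rise. Appendix C chooses $\tau$ and $t$ and proves Theorem 3.

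**Application to robustness:** A sound robustness verifier is a certifier for the rise that returns either the margin or $\infty$. Theorems 1–3 therefore give the following.

**Corollary 1.** *Let $\log^{12}n\le D\le n^{o(1)}$ and $0<\alpha_0<1/4$. For a random network, classify $x$ by whether $f(x)>f(x_0)+n^{1/2-\alpha_0}$. Whp the $\ell_\infty$ distance from $x_0$ to the other class is $n^{-\alpha_0+o(1)}$. Robustness at radius $n^{-\alpha}$ can be verified whp in polynomial time if $\alpha>1/4$. If $\alpha<1/4$, then under Conjecture 1 every sound polynomial-time verifier succeeds with probability $o(1)$.*

## 5 Related Work

**Related Theoretical Work:** Worst-case hardness of Lipschitz estimation and verification is studied in [1, 2, 8, 9]. Soltanalian [10] shows that exact verification stays hard when adversarially chosen weights are randomly perturbed. In our setting the weights are entirely random. Dirksen et al. [14] determine the order of the global Lipschitz constant of wide random networks, which concerns its value and not the cost of certifying it. We know of no earlier result that locates a radius at which local certification passes from easy to hard.

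**Connections to Planted Problems:** Proving that certification is hard by undetectable planting follows [18, 19, 20]. The passage from bits to Gaussians and the cloning of Gaussian samples come from [21, 22]. The closest neural construction is the backdoor of Goldwasser, Kim, Vaikuntanathan and Zamir [23], who hide a sparse spike in one layer of random ReLU features. Our output layer uses their observation that extra variance raises the mean of a ReLU. The amplification across layers exploits the failure of dynamical isometry in Gaussian networks [24], and the repeated folding is in the spirit of Telgarsky [25].

**Lipschitz Estimation Techniques:** Existing certifiers use bound propagation [3, 7], semidefinite programming [4] or polynomial optimization [5, 6]. Theorem 2 applies to any polynomial-time use of them, and to LipMIP stopped after polynomial time. Lemma 1 is a deterministic form of the sparse perturbation argument of Allen-Zhu, Li and Song [12], whose hypotheses are established by a union bound over exponentially many sets. Lemma 2 adapts the enumeration method for certifying restricted isometry [17, 18]. Treating the known sets $U_l$ spectrally, apart from the unknown switched neurons, is what brings the radius up to $n^{-1/4}$.

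## 6 Conclusion and Future Work

On deep random networks, local Lipschitz constants and robustness can be certified almost exactly in polynomial time up to relative radius $n^{-1/4}$. Under the bipartite planted clique conjecture, no efficient method comes close at polynomially larger radii, even though the network is still almost linear there.

Our results are asymptotic and concern untrained networks, and we have run no experiments. It would be useful to learn how often the test in SparseLip passes after training. On the theoretical side, one could try to use the classical planted clique conjecture in place of its bipartite form, to lower the depth requirement to $\omega(\log n)$, and to raise the loss to $\exp(\Omega(D))$.

## Broader Impact

A failed certificate is not evidence that a model is fragile. Conversely, our reduction shows that weights which pass every efficient test of randomness can conceal a sharp instability near a chosen input. This matters when an initialization comes from an untrusted party.

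# Appendix

## A Estimates for Random Networks

### A.1 Preliminaries

We write $X\lesssim Y$ for $X\le n^{o(1)}Y$, so that $D\lesssim1$. All asymptotic notation is uniform over layers, index sets and inputs. Logarithms are natural.

**The forward pass.** Given the earlier layers, the entries of $z_l$ are independent $N(0,2\|\bar h_{l-1}\|^2/n)$. By Bernstein's inequality, whp each layer changes $\|\bar h_l\|^2$ by a factor $1+O(n^{-1/3})$. Standard Gaussian and binomial tail bounds then give, whp for all $l\ge1$,
$$\|\bar h_l\|^2=(1+o(1))n,\quad\|z_l\|_\infty\le\log n,\quad|\mathrm{tr}\,\Lambda_l-n/2|\le n^{2/3},\quad|U_l|\le\tau n.\tag{6}$$
Here $\tau=n^{-\gamma}$ for any fixed $\gamma\in(0,1)$. Also $\|W_l\|\le3$ for all $l$ whp.

We condition on a forward pass $z_1,\dots,z_D$ satisfying (6). This fixes only the products $W_l\bar h_{l-1}$, so we may write
$$W_l=G_l+E_l,\qquad E_l=(z_l-G_l\bar h_{l-1})\,\bar h_{l-1}^T/\|\bar h_{l-1}\|^2,\tag{7}$$
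where the $G_l$ have independent $N(0,2/n)$ entries. For $l\ge2$, whp all entries of $E_l$ are $\lesssim1/n$ in absolute value.

**The active subspaces.** Put $\Lambda_0=I$. Let $V_l$ be the orthogonal complement of $\bar h_l$ in the range of $\Lambda_l$, and let $P_l$ project onto $V_l$. Define
$$B_l=P_lW_lP_{l-1},\qquad B_{b,a}=B_b\cdots B_{a+1},\qquad B_{a,a}=P_a.$$
By (7), the $B_l:V_{l-1}\to V_l$ are independent Gaussian maps with entry variance $2/n$. Since $P_lW_l\bar h_{l-1}=P_lz_l=0$, we have $P_lW_l\Lambda_{l-1}=B_l$. Hence
$$P_bH_{b,a}P_a=B_{b,a}.\tag{8}$$

### A.2 Norms of Transfer Matrices

**Lemma 3.** *Let $X_1,\dots,X_w$, with $w\le D$, be independent, where $X_i\sim\frac2n\chi^2_{d_i}$ and $d_i=n/2+O(n^{2/3})$. For $(\log n)^{-1/4}\le\eta\le1$,*
$$\Pr\big[|\log(X_1\cdots X_w)|>\eta\big]\le2\exp(-\Omega(\eta^2n/w)).$$
*In particular this applies to $\|B_{b,a}y\|^2$ for a fixed unit vector $y\in V_a$, with $w=b-a$.*

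*Proof.* We have $\mathbb EX_i^\lambda=(4/n)^\lambda\,\Gamma(d_i/2+\lambda)/\Gamma(d_i/2)$. So $\log X_i$ has mean $O(n^{-1/3})$, and its cumulant generating function has second derivative $O(1/n)$ for $|\lambda|\le d_i/4$. The sum of the means is $o(\eta)$, and a Chernoff bound gives the claim. For the last sentence, expose $B_{a+1},\dots,B_b$ in order. The successive ratios of squared norms are such variables $X_i$. ∎

**Lemma 4.** *Whp the following hold.*

1. *$\|B_{b,a}\|=O(\sqrt{b-a})$ and $\|H_{b,a}\|\lesssim1$ for $0\le a<b\le D$.*
2. *$\|H_{D+1,a}^T\|_\infty\lesssim n^{-1/2}$ for $0\le a\le D$, and $\|g\|_{p^*}=n^{1/2-1/p+o(1)}$.*

*Proof.* (1) Put $w=b-a$. Split $V_a$ into $O(w)$ orthogonal subspaces, each of dimension at most a small constant times $n/w$. Lemma 3 with $\eta=1$ and a union bound over a $\frac12$-net show that $B_{b,a}$ has norm $O(1)$ on each of them. Cauchy–Schwarz gives $\|B_{b,a}\|=O(\sqrt w)$.

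Let $C_l=\Lambda_lW_l\Lambda_{l-1}$. The matrix $C_l-B_l$ has norm at most $3$ and range in the span of $\bar h_l$, and $C_b\cdots C_{l+1}\bar h_l=\bar h_b$. So every term of
$$C_b\cdots C_{a+1}-B_{b,a}=\sum_{l=a+1}^bC_b\cdots C_{l+1}(C_l-B_l)B_{l-1}\cdots B_{a+1}$$
has norm $O(\sqrt D)$. Thus $\|\Lambda_bH_{b,a}\Lambda_a\|\lesssim1$. Finally, $H_{b,a}=W_b(\Lambda_{b-1}H_{b-1,a+1}\Lambda_{a+1})W_{a+1}$ for $b\ge a+2$, and $H_{a+1,a}=W_{a+1}$.

(2) Given the hidden layers, each entry of $H_{D+1,a}$ is a centered Gaussian of variance $\lesssim1/n$. This gives the first bound and $\|g\|_{p^*}\lesssim n^{1/2-1/p}$. By (8) and Lemma 3 applied to an orthonormal basis of $V_0$,
$$\mathbb E_c\|g\|^2=\|\Lambda_DH_{D,0}\|_F^2/n\ge\|B_{D,0}\|_F^2/n=1-o(1).$$
The conditional variance of $\|g\|^2$ is at most $2\|H_{D,0}\|^4/n=o(1)$, so $\|g\|^2\ge1/2$ whp. Now use $\|g\|_{p^*}\ge n^{-1/p}\|g\|_1\ge n^{-1/p}\|g\|^2/\|g\|_\infty$. ∎

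**Lemma 5.** *Whp, for all $1\le a<b\le D$ and all $t\le n$, the quantities $\|H_{b,a}\|_{(t)}$, $\|Q_1\|^{\rm off}_{(t)}$ and $\|Q_2\|^{\rm off}_{(t)}$ are $\lesssim\sqrt{t/n}$.*

*Proof.* The three matrices have the forms $CW_l$, $W_l^TCW_l$ and $W_lCW_l^T$, with $l=a+1$, $l=a+1$ and $l=b$ respectively. In each case $l\ge2$, the matrix $C$ is independent of $G_l$, and $\|C\|\lesssim1$ whp by Lemma 4. Any $t$ rows or $t$ columns of $E_l$ have norm $\lesssim\sqrt{t/n}$, so we may replace $W_l$ by $G=G_l$.

Fix unit vectors $y,y'$ with supports of size at most $t$. Given $C$, the form $y^TCGy'$ is a centered Gaussian of variance at most $2\|C\|^2/n$. If the supports are disjoint, then $Gy$ and $Gy'$ are independent. So given $C$ and $Gy$, the form $y^TG^TCGy'$ is a centered Gaussian of variance at most $2\|C\|^2\|Gy\|^2/n$. The same holds with $G^T$ in place of $G$.

Each form is therefore $O\big(\|C\|(1+\|G\|)\sqrt{t\log n/n}\big)$ except with probability $n^{-10t}$. Take a union bound over $a,b,t$, the supports, and $\frac14$-nets of size $9^t$. Since $\|G\|\le3$ whp, the lemma follows. ∎

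## B Complexity Results

We assume that $D$ and $x_0$ can be generated in time $\mathrm{poly}(n)$. Reductions are described with real arithmetic and Gaussian sampling. Rounding the final weights to $n$ bits changes $f$ on $\mathcal X_\alpha$ by $2^{-n}n^{O(D)}=o(1)$ whp, which does not affect the arguments below.

### B.1 Parameters

Assume $D\ge\log^{12}n$. Fix $\kappa\in[1/2,1)$ and let $K=n^{\kappa+o(1)}$. Set
$$s=\lceil\sqrt D\log^4n\rceil,\quad J=\Big\lfloor\frac{D-1}{s+1}\Big\rfloor,\quad n_0=\Big\lfloor\frac n{\log n}\Big\rfloor,\quad N=(2Js+1)n_0,\quad m=\Big\lfloor\frac n{s\log n}\Big\rfloor.$$
In this appendix $k,\mu,\beta$ are defined by
$$k=\frac{Kn_0}{2N},\qquad\mu^2k\sqrt{s^3/3}=10,\qquad\beta=4\mu\sqrt n.$$
Then $J=(1+o(1))\sqrt D/\log^4n$ and $\mu=n^{-\kappa/2+o(1)}$. We have $\mu^2k=o(1)$ and $1/(\mu^2k)\lesssim1$. Moreover
$$K\beta^2=\Theta(nD/s^{3/2})=\Theta\big(\sqrt{Nm}/\log^3n\big).\tag{9}$$

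**Proposition 1.** *Let $0<\alpha<(1-\kappa)/2$ and $0<\gamma<\min\{\alpha,1/10\}$. There is a randomized polynomial-time map from $N\times m$ matrices to networks with the following properties.*

1. *A standard Gaussian matrix is mapped to a random network.*
2. *A spiked matrix with parameters $(N,m,K,\beta)$ is mapped whp to a network with points $x,x'\in\mathcal X_\alpha$ such that*
$$\|x-x'\|_2\le n^23^{-J},\qquad f(x)\ge n^{1/2-3\gamma},\qquad|f(x')|,\,|f(x_0)|\le\log n.$$

Sections B.2–B.5 prove this proposition.

### B.2 Amplification Across a Window

Put $\ell_j=j(s+1)$. For $1\le j\le J$, the $j$-th *window* is the set of $s$ layers $\mathcal W_j=\{\ell_{j-1}+1,\dots,\ell_j-1\}$. Also put $\mathcal W_0=\{0\}$ and $\mathcal W_{J+1}=\{D\}$. The layers in $\mathcal W_1,\dots,\mathcal W_{J+1}$ are the *reading layers*.

Given a random network, draw independent uniformly random isometries $\Omega_j:\mathbb R^m\to V_{\ell_j}$ for $0\le j\le J$. Define the write, signal and read maps by
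$$\begin{aligned}
O_a&=B_{\ell_j,a+1}^T\,\Omega_j&&(a\in\mathcal W_j,\ 1\le j\le J),\\
S_0=\Omega_0,\qquad S_j&=\sqrt{3/s^3}\sum_{a\in\mathcal W_j}B_{\ell_j,a+1}O_a&&(1\le j\le J),\\
R_b&=B_{b-1,\ell_j}S_j&&(b\in\mathcal W_{j+1},\ 0\le j\le J).
\end{aligned}$$
They take values in $V_{a+1}$, $V_{\ell_j}$ and $V_{b-1}$ respectively. Each product $B_{\cdot,\cdot}$ here spans at most $s$ layers, and $B_D$ is not used.

**Lemma 6.** *Whp all singular values of all the maps $O_a,S_j,R_b$ are $1+o(1)$.*

*Proof.* Condition on the forward pass and the $\Omega_j$, and put $\eta=(\log n)^{-1/4}$. Fix $j\ge1$ and a unit vector $w\in\mathbb R^m$. Write $B^{(i)}=B_{\ell_j-s+i}$ and define
$$y_s=\Omega_jw,\quad y_{i-1}=(B^{(i)})^Ty_i,\qquad q_1=y_1,\quad q_i=B^{(i)}q_{i-1}+y_i\qquad(2\le i\le s).$$
The $y_i$ are the vectors $O_aw$, and $S_jw=\sqrt{3/s^3}\,q_s$. By Lemma 3, all $\|y_i\|^2$ are $1+O(\eta)$. The recursions give $\langle q_i,y_i\rangle=\sum_{i'\le i}\|y_{i'}\|^2$.

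Let $\Pi_i$ project onto $y_i^\perp$. Exposing $y_{s-1},\dots,y_1$ in order reveals only $(B^{(i)})^Ty_i$ about each $B^{(i)}$. So given all the $y_i$, the maps $\Pi_iB^{(i)}$ are independent Gaussian maps, and $q_{i-1}$ depends only on those with index below $i$. Hence $\|\Pi_iq_i\|^2=X_i\|q_{i-1}\|^2$, with independent $X_i$ as in Lemma 3. By Pythagoras and Lemma 3,
$$\|q_s\|^2=\sum_{i=1}^s\frac{\langle q_i,y_i\rangle^2}{\|y_i\|^2}\,X_{i+1}\cdots X_s=(1+O(\eta))\sum_{i=1}^si^2=(1+o(1))\frac{s^3}3.$$

For every $j\ge0$, the map $B_{b-1,\ell_j}$ is independent of $S_jw$. So Lemma 3 also gives $\|R_bw\|=1+o(1)$.

For fixed $w$ the total failure probability is $O(D)\exp(-\Omega(m\sqrt{\log n}))$. A union bound over a $\frac14$-net of size $9^m$ gives $\|T^TT-I\|=o(1)$ for each map $T$ in the statement. ∎

### B.3 The Reduction

Let $T:\mathbb R^m\to V$ have norm at most $1$, and let $P$ project $\mathbb R^n$ onto $V$. With a fresh $\xi\sim N(0,I_n)$, define
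$$\mathrm{Emb}(T,y)=\sqrt{2/n}\,\big(Ty+(P-TT^T)^{1/2}\xi\big).$$
If $y\sim N(0,I_m)$, this vector has law $N(0,\frac2nP)$, whatever $T$ is. On input $Y\in\mathbb R^{N\times m}$ the reduction does the following.

1. Sample a random network and the $\Omega_j$, and compute the maps $O_a,R_b$.
2. Put $\eta'=(\log n)^{-1/2}$. In each layer $a$ of $\mathcal W_1,\dots,\mathcal W_J$, select two groups of *candidates*. The first consists of the first $n_0$ neurons with $z_{a,i}\in[-1-\eta',-1]$, which get the coefficient $\lambda_{a,i}=1$. The second consists of the first $n_0$ neurons with $z_{a,i}\in[-2-\eta',-2]$, which get $\lambda_{a,i}=-2$. In layer $D$, select the first $n_0$ neurons with $c_i\ge n^{-1/2}$. Assign the $N$ rows of $Y$ to the $N$ candidates, group by group.
3. Multiply the block of rows assigned to layer $D$ on the left by a uniformly random orthogonal matrix. Then form $Y^\pm=(Y\pm Y')/\sqrt2$, where $Y'$ is a fresh standard Gaussian matrix.
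4. Let $i$ be a candidate in layer $b$, with assigned rows $y^\pm$ of $Y^\pm$. Replace the $V_{b-1}$-component of row $i$ of $W_b$ by $\mathrm{Emb}(R_b/4,y^+)$. If $b<D$, also replace the $V_{b+1}$-component of column $i$ of $W_{b+1}$ by $\mathrm{Emb}(\lambda_{b,i}O_b/4,y^-)$.

If there are too few candidates, or some $O_a$ or $R_b$ has norm above $2$, output the network from step 1. This has probability $o(1)$, by binomial tail bounds and Lemma 6.

**The null case.** Condition on the forward pass, $c$, the maps $B_1,\dots,B_{D-1}$ and the $\Omega_j$. These determine the candidates and the maps $O_a,R_b$. Candidates below layer $D$ are inactive at $x_0$, while $V_l$ is supported on active neurons. So the components replaced in step 4 are mutually orthogonal, and they are orthogonal to the components we conditioned on. By (7) they are independent Gaussians with entry variance $2/n$, independent of the remaining components.

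If $Y$ is standard Gaussian, then $Y^+$ and $Y^-$ are independent standard Gaussians, and step 4 resamples these components from the same law. The joint law of the network and the $\Omega_j$ is unchanged. This proves part 1 of Proposition 1.

**The spiked case.** Let $Y=G+\beta vu^T$, and let $\widetilde W_l$ be the weights obtained from $G$ with the same internal randomness. These form a random network. That network and the $\Omega_j$ are jointly independent of $v$, $u$ and the rotation in step 3. Since $\mathrm{Emb}$ is affine in $y$, the actual output is
$$W_l=\widetilde W_l+\mu\,v_l(R_lu)^T+\mu\,(O_{l-1}u)(\lambda_{l-1}\circ v_{l-1})^T.\tag{10}$$
Here $\circ$ is the entrywise product, and $v_l\in\mathbb R^n$ is the part of $v$ assigned to layer $l$, rotated if $l=D$. The second term is present only for reading layers $l$, and the third only if $l-1\in\mathcal W_1\cup\dots\cup\mathcal W_J$. Both terms annihilate $\bar h_{l-1}$, so the two networks have the same forward pass at $x_0$.

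For the rest of Appendix B, the matrices $H_{b,a}$ are those of $\widetilde W$, so Appendix A applies to them. The quantities $f,h_l,\delta_l,e_l,F_l$ are those of $W$. For a reading layer $b$ and a window layer $1\le a\le b-2$, define the gains
$$\Gamma_{b,a}=\langle R_bu,H_{b-1,a+1}O_au\rangle,\qquad\Gamma_{b,0}=\langle R_bu,H_{b-1,0}\Omega_0u\rangle.$$

**Lemma 7.** *Whp the following hold.*

1. *In each group of $n_0$ rows, $v$ has $(1+o(1))k$ entries of each sign.*
2. *All the vectors $H_{l,0}\Omega_0u$, $H_{l,a+1}O_au$ and $H_{b-1,l}^TR_bu$, with $l<D$, have $\ell_\infty$ norm $\lesssim n^{-1/2}$.*
3. *If $b\in\mathcal W_{j+1}$ and $a\notin\mathcal W_j$, then $|\Gamma_{b,a}|\lesssim n^{-1/2}$. If $b\in\mathcal W_1$, then $\Gamma_{b,0}=1+o(1)$.*
4. *For $1\le j\le J$ there are numbers $\pi_a=O(1/s)$, $a\in\mathcal W_j$, with sum $10+o(1)$, such that $\mu^2k\,\Gamma_{b,a}=\pi_a+o(1/s)$ for every $b\in\mathcal W_{j+1}$.*

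*Proof.* Part 1 is the Chernoff bound for sampling without replacement.

Given $\widetilde W$, the vectors $\Omega_ju$ are independent and uniform on spheres of dimension at least $n/3$. The inner product of $\Omega_ju$ with a vector $y$ independent of it is at most $\|y\|\log n/\sqrt n$ in absolute value, except with probability $n^{-\omega(1)}$. By Lemma 4, every vector in part 2 is $C\,\Omega_ju$ for some $j$ and some function $C$ of $\widetilde W$ with $\|C\|\lesssim1$. Likewise the first gain in part 3 is $\langle\Omega_ju,C\,\Omega_{j'}u\rangle$ with $j'\ne j$. This proves those bounds. For $b\in\mathcal W_1$, equation (8) and Lemma 6 give $\Gamma_{b,0}=\|R_bu\|^2=1+o(1)$.

For part 4, put $w_a=B_{\ell_j,a+1}O_au$ and $\pi_a=\mu^2k\langle S_ju,w_a\rangle$. Lemmas 4 and 6 give $\|w_a\|=O(\sqrt s)$, so $\pi_a=O(1/s)$. Since $\sum_aw_a=\sqrt{s^3/3}\,S_ju$, the $\pi_a$ sum to $10+o(1)$. By (8), $\Gamma_{b,a}=\langle BS_ju,Bw_a\rangle$, where $B=B_{b-1,\ell_j}$ is independent of $S_ju$ and $w_a$ given the forward pass. Apply Lemma 3 to the vectors $S_ju\pm w_a/\|w_a\|$ and polarize. This gives $\Gamma_{b,a}=\langle S_ju,w_a\rangle+o(\sqrt s)$. ∎

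### B.4 The Hidden Dynamics

Consider the inputs $x(t)=x_0+(t/\mu)\,\Omega_0u$. For each reading layer $b$, define its signal
$$\rho_b(t)=\mu\,\langle R_bu,\,h_{b-1}(x(t))\rangle.$$
For $1\le j\le J+1$, let $\theta_j(t)$ be the signal of the first layer of $\mathcal W_j$. These functions are continuous, and $\theta_1(t)=t$. Put $A^*=\mu n^{1/2-\gamma}/2$. Then $A^*\to\infty$ and $A^*\le\sqrt n$.

**Lemma 8.** *Whp the following holds for all $t$, all $1\le j\le J$ and all $A\in[1,A^*]$. If $|\theta_1(t)|,\dots,|\theta_j(t)|\le A$, then*
$$\theta_{j+1}(t)=10\,\Psi(\theta_j(t))+o(A).$$
*If in addition $j=J$, then $\|h_{D-1}(x(t))\|^2=(1+o(1))n$.*

*Proof.* Put $r=2A/\mu\le n^{1/2-\gamma}$ and $\tau=n^{-\gamma/2}$. We work on the events of (6) and Lemmas 4–7. In Steps 1 and 2, $b$ is a reading layer, and we assume that $|t|\le2A$ and that $|\rho_a|\le2A$ for all reading layers $a<b$.

*Step 1: the other neurons have little effect.* Let $o_a=\mu\langle\lambda_a\circ v_a,e_a\rangle$ be the amount written by window layer $a$. On candidates $h_a$ equals $e_a$. Also $\Lambda_lv_l=0$ for $l<D$. So (10) turns (2) into
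$$\delta_l=\rho_lv_l+\phi_l+\sum_{1\le a<l}H_{l,a}e_a,\qquad\phi_l=\frac t\mu H_{l,0}\Omega_0u+\sum_{1\le a<l}o_aH_{l,a+1}O_au,\tag{11}$$
where $v_l$ and $o_l$ are zero outside the windows. We show by induction on $l<b$ that
$$\|e_l\|\le r\qquad\text{and}\qquad|F_l|\le2\tau n.\tag{12}$$

Suppose (12) holds below layer $l$. Since $\|v_a\|^2\le5k$ and $\mu^2k=o(1)$, we have $|o_a|\le r$ for $a<l$, and $\|\rho_lv_l\|=o(r)$. Lemma 7(2) gives $\|\phi_l\|_\infty\lesssim r/\sqrt n$, and Lemma 4 then gives $\|\delta_l\|\lesssim r$. Hence
$$|F_l|\le|U_l|+\|\delta_l\|^2/\tau^2\le\tau n+n^{1-\gamma+o(1)}\le2\tau n.$$
The set $I=F_l\cup\mathrm{supp}\,v_l$ has size at most $3\tau n$, because $\kappa<1-2\gamma$. Each $e_a$ is supported on $F_a$, so Lemma 5 and (11) give
$$\|(\delta_l-\rho_lv_l)[I]\|\lesssim\sqrt\tau\,r.\tag{13}$$
Thus $\|e_l\|\le\|\delta_l[F_l]\|=o(r)$, which proves (12). The hypothesis (12) has no hidden factor, so the $n^{o(1)}$ factors do not compound from layer to layer.

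*Step 2: the signal at layer $b$.* On a candidate, $e_{a,i}=\sigma(z_{a,i}+\delta_{a,i})$. By (13), replacing $\delta_{a,i}$ by $\rho_av_{a,i}$ changes $o_a/(\mu k)$ by $\lesssim\sqrt\tau A$, which is $o(A)$. The two groups have $z_{a,i}=-1+o(1)$ and $z_{a,i}=-2+o(1)$. Lemma 7(1) and (3) therefore give
$$o_a=\mu k\,\big(\Psi(\rho_a)+o(A)\big).$$
Since $R_bu\in V_{b-1}$, equation (11) yields
$$\rho_b=t\,\Gamma_{b,0}+\mu\sum_{1\le a\le b-2}o_a\Gamma_{b,a}+\mu\sum_{1\le l\le b-1}\langle H_{b-1,l}^TR_bu,e_l\rangle.$$
By (12) and Lemma 7(2), the last term is $\lesssim\mu\sqrt\tau\,r$, which is $o(A)$. Parts 3 and 4 of Lemma 7 now give
$$\rho_b=\begin{cases}t+o(A)&\text{if }b\in\mathcal W_1,\\[2pt]\sum_{a\in\mathcal W_i}\pi_a\Psi(\rho_a)+o(A)&\text{if }b\in\mathcal W_{i+1},\ i\ge1.\end{cases}\tag{14}$$

*Step 3: one number per window.* The main term in (14) is the same for all layers of a window. Go through the layers of $\mathcal W_1,\dots,\mathcal W_j$ in order. The first layer of $\mathcal W_i$ has signal $\theta_i$, of size at most $A$ by assumption. For a later layer $b\in\mathcal W_i$, apply (14) to $b$ and to that first layer. This gives $\rho_b=\theta_i+o(A)$, so $|\rho_b|\le2A$ and the assumption of Steps 1 and 2 persists.

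Finally apply (14) to the first layer of $\mathcal W_{j+1}$. Since $\Psi$ is $1$-Lipschitz, $\sum_a|\pi_a|=O(1)$ and $\sum_a\pi_a=10+o(1)$, we obtain the stated recursion. If $j=J$, Step 1 with $b=D$ gives $\|\delta_{D-1}\|=o(\sqrt n)$, and the last claim follows from (6). ∎

### B.5 Proof of Proposition 1

It remains to prove part 2. By Lemma 7(2), for $|t|\le6$ we have $\|x(t)-x_0\|_\infty\lesssim n^{(\kappa-1)/2}$, so $x(t)\in\mathcal X_\alpha$.

**Folding.** Call a closed interval a *$j$-lap* if $|\theta_1|,\dots,|\theta_j|\le6$ on it and $\theta_j$ takes the values $-6$ and $6$ at its two ends, in either order. The interval $[-6,6]$ is a $1$-lap.

A $j$-lap with $j\le J$ contains four points, in monotone order, at which $\theta_j=-6,-2,2,6$. By Lemma 8, the values of $\theta_{j+1}$ there are within $o(1)$ of $30,-10,10,-30$. By continuity there is a $(j+1)$-lap between each consecutive pair. One of these three laps has at most a third of the original length.

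Put $j_0=J+1-\lceil\log n\rceil$. There is thus a $j_0$-lap $I$ of length at most $12\cdot3^{1-j_0}$. It contains a $(J+1)$-lap, and hence a point $t'$ with $\theta_{J+1}(t')=0$ and $|\theta_j(t')|\le6$ for all $j$.

**Expansion.** We have $|\Psi(\theta)|\ge|\theta|/2$ for $|\theta|\ge6$. So for $j\le J$, Lemma 8 gives
$$|\theta_j|=\max_{i\le j}|\theta_i|\in[6,A^*]\quad\Longrightarrow\quad|\theta_{j+1}|\ge4|\theta_j|.\tag{15}$$
At an endpoint of $I$, apply (15) repeatedly, starting from $j_0$. Since $4^{\log n}>A^*$, we get $\max_j|\theta_j|>A^*$ there. By continuity some $t\in I$ has $\max_j|\theta_j(t)|=A^*$. By (15) this maximum is not attained at any $j\le J$, so $|\theta_{J+1}(t)|=A^*$.

Put $x=x(t)$ and $x'=x(t')$. Then $\|x-x'\|_2\le|I|/\mu\le n^23^{-J}$.

**The output layer.** We can choose $x$ and $x'$ as functions of the first $D-1$ layers, the $\Omega_j$, $u$ and $v$. These data are independent of $\widetilde W_D$, $c$ and the rotation, and we condition on them.

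For each $y\in\{x,x',x_0\}$, Lemma 8 shows that $\widetilde W_Dh_{D-1}(y)$ has independent $N(0,2+o(1))$ entries. Since $c$ is independent of this vector, $|c^T\sigma(\widetilde W_Dh_{D-1}(y))|\le\log n$ whp. At $x'$ and $x_0$ we have $\rho_D=0$, so this expression equals $f$.

For the point $x$, let $\mathcal C$ be the candidates of layer $D$, and put $\tilde z=\widetilde W_Dh_{D-1}(x)$. By the rotation in step 3, we may write $\rho_Dv_D=A^*\|v_D\|\,\xi/\|\xi\|$, where $\xi$ is an independent standard Gaussian vector on $\mathcal C$. Put
$$\varsigma=A^*\|v_D\|/\sqrt{n_0}=n^{-\gamma+o(1)}.$$
Whp $\|\xi\|=\sqrt{n_0}(1+O(n^{-1/3}))$ and $\|c\|\le2$. Hence
$$f(x)=\sum_{i\in\mathcal C}c_i\big[\sigma(\tilde z_i+\varsigma\xi_i)-\sigma(\tilde z_i)\big]+O(n^{1/6}).$$
The ReLU of a centered Gaussian of variance $w$ has mean $\sqrt{w/2\pi}$. So given $c$, the brackets are independent, with mean at least $\varsigma^2/10$ and variance at most $\varsigma^2$. Since $c_i\ge n^{-1/2}$ on $\mathcal C$, the sum has mean at least $n^{1/2-2\gamma-o(1)}$ and variance $O(1)$. Chebyshev's inequality gives $f(x)\ge n^{1/2-3\gamma}$ whp. ∎

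### B.6 Proof of Theorem 2

**From certifiers to tests.** Take $\kappa\in[1/2,1-2\alpha)$. Given a Lipschitz certifier, apply it to the output of Proposition 1 and accept if it returns less than $n\exp(\sqrt D/\log^4n)$.

In the spiked case, whp $L^p(f,\mathcal X_\alpha)\ge3^J/n^2$, since $\|x-x'\|_p\le\|x-x'\|_2$. This exceeds the threshold, because $\log3>1$ and $\sqrt D/\log^4n\ge\log^2n$. By soundness, the test accepts a spiked matrix with probability $o(1)$.

If the test has advantage $o(1)$, it also accepts pure noise with probability $o(1)$. In that case the network is random, and $L^p(f,\mathcal X_\alpha)\le n$ whp by Theorem 1. This gives statement 1. For statement 2, accept when the certified rise is below $n^{1/2-4\gamma}$, argue in the same way, and rename $\gamma$. It remains to show that the advantage is $o(1)$.

**Under Conjecture 1.** Take $\kappa=1/2$, $K=\lfloor\sqrt N/\log^{1/4}n\rfloor$ and $K'=\lfloor\sqrt m/\log^{1/4}n\rfloor$. By (9), $\beta_0=\beta/\sqrt{K'}$ is $\Theta(\log^{-5/4}n)$, so $\beta_0\le1/\log n$.

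Let $\varphi$ be the standard Gaussian density. Let $\varphi_1$ be the density of $N(\beta_0,1)$ conditioned to be at most $\frac12\log n$. Then $\varphi_1\le(e^{1/2}+o(1))\varphi\le2\varphi$. In the bipartite instance, replace each $1$ by a sample from $\varphi_1$ and each $0$ by a sample from $2\varphi-\varphi_1$. Then multiply each row by a random sign.

A uniform matrix becomes standard Gaussian. A planted matrix becomes a spiked matrix with parameters $(N,m,K,\beta)$, up to total variation distance $KK'e^{-\Omega(\log^2n)}=o(1)$. Here $u$ is the normalized indicator of the planted columns. So every polynomial-time test has advantage $o(1)$.

**Under Conjecture 2.** Given $0<\zeta<1-4\alpha$, choose $\kappa\in(1/2,1-2\alpha)$ with $2\kappa-1>\zeta$. We have $N=n^{1+o(1)}$ and $m=n^{1-o(1)}$, and (9) gives $K\beta^2=o(\sqrt{Nm})$. So the conjecture applies to any test running in time $\exp(n^\zeta)+\mathrm{poly}(n)$. ∎

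## C Analysis of SparseLip

### C.1 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* Let $\|x-x_0\|\le r$. We show by induction on $b$ that
$$|F_b\setminus U_b|<k\qquad\text{and}\qquad\|e_b\|\le2Mr.$$
For any $T$ with $|T|\le k$, equation (2) and the induction hypothesis give
$$\|\delta_b[U_b\cup T]\|\le Mr+D\,\omega_k\cdot2Mr\le2Mr.$$
If $F_b\setminus U_b$ contained a set $T$ of size $k$, the left side would be at least $\tau\sqrt k>2Mr$. So $|F_b\setminus U_b|<k$, and taking $T=F_b\setminus U_b$ bounds $\|e_b\|$.

Let $\Lambda_l'=\mathrm{diag}(\mathbf 1[Z_l(x)>0])$ and $\Delta_l=\Lambda'_l-\Lambda_l$, which is supported on $F_l$. Let $g_a=(c^T\Lambda'_DW_D\cdots\Lambda'_{a+1}W_{a+1})^T$ be the vector backpropagated to layer $a$ at $x$. Telescoping gives
$$g_a=H_{D+1,a}^T+\sum_{b=a+1}^DH_{b,a}^T\Delta_bg_b.$$
For $a\ge1$ this implies $\|\Delta_ag_a\|\le\nu+\omega_k\sum_{b>a}\|\Delta_bg_b\|$. Downward induction gives $\|\Delta_ag_a\|\le2\nu$. The case $a=0$ then gives $\|g_0-g\|\le2DM\nu$.

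There are finitely many activation patterns, and each is constant on a polyhedral set. Almost every $x$ is interior to one of these sets, and there $\nabla f(x)=g_0$. Since $f$ is continuous and piecewise linear and the ball is convex, the lemma follows. ∎

*Proof of Lemma 2.* We may assume that $T$ is disjoint from $U_b$ and $T'$ from $U_a$. The norm of $H[U_b\cup T,U_a\cup T']$ is at most the sum of the norms of its four blocks. Split each of $T,T'$ into at most $q$ parts of size at most $t$.

A $q\times q$ array of blocks has norm at most $q$ times the largest block norm. This gives $\|H[T,T']\|\le q\|H\|_{(t)}$. Next, $\|H[U_b,T']\|^2=\|Q_1[T',T']\|$. Separating the diagonal blocks bounds this by $\|Q_1\|_{(t)}+q\|Q_1\|^{\rm off}_{(t)}$. The block $H[T,U_a]$ is bounded in the same way through $Q_2$. ∎

### C.2 Proofs of Theorems 1 and 3

**Soundness.** Suppose all values of (4) are at most $1/(2D)$, and put $\Delta=2DM\nu\,n^{1/2-1/p}$. Since $\|y\|_2\le n^{1/2-1/p}\|y\|_p$, Lemmas 1 and 2 show that $f(x)-\langle g,x\rangle$ is $\Delta$-Lipschitz in $\ell_p$ on $\mathcal X_\alpha$. Hence both $L^p(f,\mathcal X_\alpha)$ and the rise divided by $n^{1/p-\alpha}$ lie in
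$$\big[\,\|g\|_{p^*}-\Delta,\ \|g\|_{p^*}+\Delta\,\big].\tag{16}$$

**Tightness.** Fix $0<\gamma\le\min\{\alpha,1\}/2$ and take
$$\tau=n^{-\gamma},\qquad t=\lceil n^{1-4\alpha+6\gamma}\rceil.$$
On a random network, Lemma 4 gives $M\lesssim1$, so $k\lesssim1+n^{1-2\alpha+2\gamma}$. Thus $k,t\lesssim n^{1-2\gamma}$, and
$$q\sqrt{t/n}\le\sqrt{t/n}+k/\sqrt{tn}\lesssim n^{-\gamma}.$$
By Lemma 5, the terms $q\|H\|_{(t)}$ and $q\|Q_i\|^{\rm off}_{(t)}$ are $\lesssim n^{-\gamma}$. By (6) and Lemma 5 applied to sets of size $\tau n$, both $\|H[U_b,U_a]\|^2$ and $\|Q_i\|_{(t)}$ are $\lesssim\tau$. So (4) is $\lesssim n^{-\gamma/2}$, and the test passes whp.

Lemma 4 gives $\nu\lesssim n^{-\gamma/2}$, and hence $\Delta=o(\|g\|_{p^*})$. The interval (16) therefore has relative width $o(1)$. Whp no entry of any $z_l$ vanishes, so $g=\nabla f(x_0)$. With Lemma 4(2), this proves Theorem 1 and the accuracy claim of Theorem 3.

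**Running time.** If $\alpha>1/4$, choose $\gamma$ with $6\gamma<4\alpha-1$. Then $t=1$, and each pair of layers needs $O(1)$ matrix products and spectral norms. If $\alpha\le1/4$, the time is $n^{O(t)}\le\exp(n^{1-4\alpha+7\gamma})$, and $\gamma$ may be arbitrarily small. Upper bounds on the spectral norms within a factor $2$ suffice throughout. ∎

### C.3 Networks of Sublogarithmic Depth

Let $w=\max\{1,\|W_1\|,\dots,\|W_D\|\}$. For every network and every $x$ with $\|x-x_0\|\le r$, we have $\|\delta_l\|\le w^Dr$. Hence $|F_l|\le|U_l|+w^{2D}r^2/\tau^2$. Telescoping in the opposite order from Lemma 1 gives
$$(g_0-g)^T=\sum_{b=1}^DH_{D+1,b}\,\Delta_b\,W_b\Lambda'_{b-1}\cdots\Lambda'_1W_1,$$
and therefore
$$\|g_0-g\|\le Dw^D\max_b\Big(|U_b|+w^{2D}r^2/\tau^2\Big)^{1/2}\|H_{D+1,b}^T\|_\infty.$$
The right side is computable in polynomial time and may replace $2DM\nu$ in (5). For a random network with $D=o(\log n)$, whp $w^D\le3^D=n^{o(1)}$. With $\tau$ as in C.2, the bound is $\lesssim n^{-\gamma/2}$. So at these depths there is a polynomial-time certifier with loss $1+o(1)$ for every $\alpha>0$.
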